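\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}[thm]{Hypothesis}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\shi{\mathcal I}
\def\shb{\mathcal B}
\def\she{\mathcal E}
\def\shp{\mathcal P}
\def\shq{\mathcal Q}
\def\sht{\mathcal T}
\def\ve{\varepsilon}
\def\bb{\bar\beta}

\title{The best pointwise bound for the derivative of solutions to one-dimensional
parabolic Neumann problems with measurable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear, uniformly parabolic PDE on an interval, with homogeneous Neumann
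conditions and data that are Lipschitz in space. The diffusion coefficient depends on $x$,
the drift depends on $(t,x)$, and both are only bounded and measurable. At each point $(t,x)$
we determine the largest possible value of $|\partial V/\partial x|$ when the ratio of drift to
diffusion ranges over a given interval. It is expressed through the solution of a viscous
Hamilton--Jacobi equation started from a Dirac mass, and a bang-bang drift attains it.
We then bound this value in closed form. The bound contains no derivative of the coefficients,
vanishes linearly at both endpoints, and is uniform in time with no spectral condition.
When the diffusion coefficient is constant, its exponential rate is optimal. If moreover the range of the drift is
symmetric, the closed form is optimal up to a universal factor, for all $t$, $x$ and all values
of the parameters.
\end{abstract}

\section{Introduction}

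Fix $\zeta,\sigma>0$, put $\shi=\,]0,\zeta[$, and let $d(x)=\min\{x,\zeta-x\}$. We study the problem
\begin{equation}\label{pde}
\begin{aligned}
&V_t=\frac{\sigma^2}{2}a^2(x)V_{xx}+b(t,x)V_x+h(t,x), && t>0,\ x\in\shi,\\
&V_x(t,0)=V_x(t,\zeta)=0,\qquad V(0,x)=g(x).
\end{aligned}
\end{equation}
Our assumptions, collected in Hypothesis \ref{hyp}, amount to measurability and the inequalities
\begin{equation}\label{class}
0<c_a^d\le a\le c_a^u,\qquad \mu_l\le \frac{b}{a^2}\le\mu_u,\qquad |g'|\le c_g,\qquad |h_x|\le c_h .
\end{equation}
It is convenient to write the equation as $V_t=A(V_{xx}+\beta V_x)+h$, where $A=\sigma^2a^2/2$ and
$\beta=b/A$. Then $A_d\le A\le A_u$, $\beta_l\le\beta\le\beta_u$ and $|\beta|\le\bb$, with
\[
A_d=\frac{(\sigma c_a^d)^2}{2},\quad A_u=\frac{(\sigma c_a^u)^2}{2},\quad
\beta_l=\frac{2\mu_l}{\sigma^2},\quad \beta_u=\frac{2\mu_u}{\sigma^2},\quad
\bb=\max\{|\beta_l|,|\beta_u|\}.
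\]

Ciccarella \cite[Theorem 1.2]{Cic} gave an explicit bound on $|V_x(t,x)|$ which vanishes linearly at
$0$ and $\zeta$. It requires, among other things, that $a$ be $C^1$ and piecewise $C^2$, and that $b$ be
H\"older in $t$, and Lipschitz and piecewise $C^1$ in $x$. Besides the constants in \eqref{class}, it involves
$c_D=\sup|\partial_x(\frac{b}{\sigma a}-\frac\sigma2a')|$ through a factor $\exp(\sigma c_Dc_a^ut)$.
Boundedness in time is obtained there when a first eigenvalue compensates this factor
\cite[Corollary 5.9]{Cic}. Here we remove these regularity assumptions, the constant $c_D$ and the spectral
condition, and we identify the best bound that \eqref{class} allows.

The proof has three ingredients.
\begin{enumerate}[(1)]
\item By duality, $V_x(t,x)$ is an integral of $g'$ and $h_x$ against a nonnegative kernel. The drift enters
the equation for this kernel without being differentiated, and one choice of drift maximizes the kernel
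everywhere at once.
\item The oscillation of $V$ is controlled by the times at which two extremal diffusions, started from the
two endpoints, hit a suitable interior point. We add independent delays which give these times the same law
without changing the common bound on their exponential rates.
\item We pass from the oscillation to the derivative by comparing $V(t,y)-V(t,x)$ with functions that depend
on the positions of $x$ and $y$, and not only on their distance.
\end{enumerate}

We now define the quantities in the main result. Let
\[
H(p)=\max\{-\beta_lp,\,-\beta_up\}.
\]
For $x\in\shi$, let $\Phi^x(s,z)$ be the nonnegative solution (see Proposition \ref{kernel}) of
\begin{equation}\label{HJ}
\Phi_s=(A(z)\Phi_z)_z+A(z)H(\Phi_z),\qquad \Phi(s,0)=\Phi(s,\zeta)=0,
\end{equation}
with initial datum $\delta_x$, and set
\[
K(t,x)=\int_\shi\Phi^x(t,z)\,dz .
\]
For $\gamma\in\R$ and $\lambda>\frac14\min\{\gamma,0\}^2$, define the elementary functions
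\begin{equation}\label{ellC}
\ell(\gamma,\lambda)=\int_0^\infty\frac{dp}{p^2+\gamma p+\lambda},\qquad
C(\gamma,\lambda)=\frac{(4\lambda-\gamma^2)\,e^{-\gamma\ell(\gamma,\lambda)/2}}
{\sqrt\lambda\,\big(2\lambda\ell(\gamma,\lambda)-\gamma\big)},
\end{equation}
where $C=3/e$ if $\gamma=2\sqrt\lambda$. As $\lambda$ increases, $\ell(\gamma,\lambda)$ decreases continuously
from $+\infty$ to $0$. Hence there is a unique $\lambda_*>0$ such that
\begin{equation}\label{lambdastar}
\ell(-\beta_l,\lambda_*)+\ell(\beta_u,\lambda_*)=\zeta .
\end{equation}
We put
\[
\Lambda=A_d\lambda_*,\qquad \kappa=\bb+3\sqrt{\lambda_*},\qquad
C_*=C(-\beta_l,\lambda_*)\,C(\beta_u,\lambda_*).
\]
By Lemma \ref{eig}, $C_*\ge1$, and $C_*\le\pi^2/4$ whenever $\mu_l\le0\le\mu_u$. Finally, let
\begin{align}
\shq(t)&=\min\Big\{\big(1+\bb\sqrt{2A_ut}\,\big)^2,\ \frac32\,C_*\kappa\zeta\,e^{-\Lambda t}\Big\},\label{Q}\\
\bar K(t,x)&=\shq(t)\,\min\Big\{1,\ \frac65\,\frac{A_u}{A_d}\Big(\kappa+\frac{2}{\sqrt{A_ut}}\Big)d(x)\Big\}.\label{Kbar}
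\end{align}

\begin{thm}\label{main}
Under Hypothesis \ref{hyp}, let $t>0$ and $x\in\shi$.
\begin{enumerate}[(1)]
\item The solution of \eqref{pde} satisfies
\begin{equation}\label{mainbound}
|V_x(t,x)|\le c_g\,K(t,x)+c_h\int_0^tK(s,x)\,ds .
\end{equation}
\item For every $a$, equality holds in \eqref{mainbound} for $g(z)=c_gz$, $h(s,z)=c_hz$ and a drift $b$,
depending on $(t,x)$, such that $b/a^2$ takes only the values $\mu_l$ and $\mu_u$. The right hand side is
also the supremum of $|V_x(t,x)|$ over smooth $b/a^2$, $g$, $h$ satisfying \eqref{class} and
$g'(0)=g'(\zeta)=0$.
\item $K(t,x)\le\bar K(t,x)$.
\end{enumerate}
\end{thm}

Item (2) shows that no smaller bound can be formed from $a,\sigma,\zeta,\mu_l,\mu_u,c_g,c_h$, even under the
regularity assumptions of \cite{Cic}. Item (3) gives, with no further condition,
\[
\sup_{t>0,\,x\in\shi}|V_x(t,x)|\le\frac32\,C_*\kappa\zeta\Big(c_g+\frac{c_h}{\Lambda}\Big);
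\]
Corollary \ref{uniform} adds the dependence on $x$. The second theorem measures what is lost in passing from
$K$ to $\bar K$.

\begin{thm}\label{lower}
Suppose that $a$ is constant and $c_a^d=c_a^u=a$. Let $t>0$ and $x\in\shi$.
\begin{enumerate}[(1)]
\item $K(t,x)\ge e^{-2\bb\zeta}\,\dfrac{d(x)}{\zeta}\,e^{-\Lambda t}$. Thus, for any $\mu_l\le\mu_u$, neither the
rate $\Lambda$ nor the order of vanishing at the boundary can be improved.
\item If moreover $\mu_l=-\mu_u$, then $c_0\bar K(t,x)\le K(t,x)\le\bar K(t,x)$, where $c_0>0$ is a universal
constant.
\end{enumerate}
\end{thm}

\begin{rem}\rm
In our notation, the first modes of the two bounds in \cite{Cic} are multiples of
$\exp((\sigma c_Dc_a^u-A_d\lambda)t)$, where $\ell(\beta_u,\lambda)=\zeta$ or $\ell(-\beta_l,\lambda)=\zeta$.
Each of these equations retains one of the two terms of \eqref{lambdastar}. So $\Lambda$ is always strictly
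larger than both earlier rates, even when $c_D=0$. For $b=0$ the gain is a factor $4$. For $\mu_l=-\mu_u$ and
$\bb\zeta\to\infty$ one has $\lambda_*\sim\bb^2e^{-\bb\zeta/2}$, against $\lambda\sim\bb^2e^{-\bb\zeta}$.
We do not claim that our bounds are the smaller ones at every $(t,x)$: the estimate of \cite{Cic} uses the
additional information $c_D$, and the numerical constants in $\bar K$ are not optimized.
\end{rem}

The estimates of \cite{Cic} were motivated by optimal control, where it is natural to allow measurable drifts.
Suppose that $V$ solves \eqref{pde} with $bV_x$ replaced by $\max_{i\le N}b_i(t,x)V_x$, and that each $b_i$
satisfies \eqref{class}. Then $V$ solves \eqref{pde} for the optimal feedback drift, which is in general
discontinuous. Theorem \ref{main} applies to $V$ without any knowledge of this feedback.

We turn to other related work. For constant coefficients in the whole space, best constants in pointwise
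gradient estimates were computed by Kresin and Maz'ya \cite{KM}. For sharp gradient bounds in the elliptic
case, see Sirakov and Souplet \cite{SS}.

A second group of results bounds $\sup_x|V_x|$ without differentiating the coefficients. The maximum principle
for $V(t,y)-V(t,x)$, which we use in Section \ref{Sec:4}, is due to Kruzhkov \cite{Kru}. Andrews and Clutterbuck
\cite{AC} developed it into sharp estimates on the modulus of continuity. Its probabilistic counterpart is
reflection coupling \cite{CW,Ebe}. With this method, Le Balc'h \cite[Theorem 2.2 and the comments after it]{LB}
obtained a bound uniform in time, with a constant of the form
$\exp(C(1+\|b\|_\infty)\operatorname{diam}\Omega)$, for the Laplacian with bounded drift and bounded source in a
smooth strictly convex domain $\Omega$. So boundedness in time is known for constant $a$. If in addition
$\mu_l=-\mu_u$, these methods also produce the rate $\Lambda$ for $\sup_x|V_x|$. Their comparison functions depend
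on the distance between the two points, and the resulting Neumann bounds do not depend on $x$. What we add is
the exact value at each point, and a closed form with boundary decay and rate $\Lambda$ for measurable $a$ and an
arbitrary range $[\mu_l,\mu_u]$.

A third group concerns extremal drifts. Qian and Zheng \cite{QZ} and Ba\~nos and Kr\"uhner \cite{BK} showed that
bang-bang drifts give the optimal bounds on the transition density of a diffusion with bounded drift. Section
\ref{Sec:2} applies the same principle to the kernel which represents the derivative. Duality is a standard route
to gradient estimates, see \cite{Eva,GT}. For constant $A$ and $H(p)=c|p|$, the exponential decay of solutions of
\eqref{HJ} was studied by Benachour, D\u{a}buleanu-Hapca and Lauren\c{c}ot \cite{BDL}. The idea of bounding $V_x$
through hitting times of diffusions with the extreme drifts $\mu_l,\mu_u$ comes from \cite{Cic}, and our delay
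argument rests on Kent's factorization of hitting times \cite{Kent}.

Section \ref{Sec:2} contains the hypotheses, the duality formula and the construction of $\Phi^x$. In Section
\ref{Sec:3} we bound the oscillation of $V$. Section \ref{Sec:4} constructs the two-point comparison functions.
Theorems \ref{main} and \ref{lower} are proved in Section \ref{Sec:5}. Two comparison principles are proved in the
Appendix.

\section{Hypotheses and duality formula}\label{Sec:2}

\begin{hyp}\label{hyp}
The functions $a:\bar\shi\to\R$ and $b,h:\R_+\times\bar\shi\to\R$ are Borel, and $h$ is locally bounded. The
functions $g$ and $h(t,\cdot)$ are Lipschitz on $\bar\shi$. The inequalities \eqref{class} hold.
\end{hyp}

For an estimate at time $t$, only the values of $b$ and $h$ on $[0,t]\times\bar\shi$ matter. We denote by $\shb$
the set of Borel functions $\beta:\R_+\times\bar\shi\to[\beta_l,\beta_u]$. Function spaces and integrals with no
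domain indicated are over $\shi$. We use the energy space
\[
\she(t_1,t_2)=L^2(t_1,t_2;H^1_0)\cap H^1(t_1,t_2;H^{-1})\subset C([t_1,t_2];L^2).
\]
A solution of \eqref{pde} is a function $V$ such that, for each $T>0$, we have
$V,V_t\in L^2(]0,T[\times\shi)$ and $V_x\in L^2(0,T;H^1_0)$, the equation holds a.e., and $V(0,\cdot)=g$. This includes
the classical solutions of \cite{Cic}. For such $V$, the function $u=V_x$ belongs to $\she(0,T)$ and is a weak solution of
\begin{equation}\label{ueq}
u_t=\big(A(u_x+\beta u)\big)_x+f,\qquad u(0,\cdot)=u_0,
\end{equation}
with $u_0=g'$ and $f=h_x$. Conversely, $V$ is recovered from $u$ as
$V(t,\cdot)=g+\int_0^t(A(u_x+\beta u)+h)\,ds$. The next proposition therefore shows that \eqref{pde} has a unique
solution, and that $V_x$ is continuous on $]0,\infty[\times\bar\shi$.

\begin{prop}\label{linear}
Let $\beta\in\shb$, $u_0\in L^2$, and let $f$ be bounded. Then \eqref{ueq} has a unique solution in $\she(0,T)$, and
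it has the following properties.
\begin{enumerate}[(1)]
\item If $u_0\ge0$ and $f\ge0$, then $u\ge0$.
\item For $0<\tau<T$,
$\|u\|_{C^{\alpha/2,\alpha}([\tau,T]\times\bar\shi)}\le M(\|u_0\|_{L^2}+\|f\|_\infty)$, where $\alpha>0$ and $M$
depend only on $\tau,T,\zeta,A_d,A_u,\bb$.
\item If $u_0$ is Lipschitz, $f=0$ and $x\in\shi$, then $u(t,x)\to u_0(x)$ as $t\to0$, uniformly in $\beta\in\shb$.
\item Let $A_n\in[A_d,A_u]$, $\beta_n\in\shb$, $(A_n,\beta_n)\to(A,\beta)$ a.e., and $u_{0,n}\to u_0$ in $L^2$. Then the
corresponding solutions, with the same $f$, converge to $u$ at every point of $]0,T]\times\bar\shi$.
\end{enumerate}
\end{prop}

\begin{proof}
Existence, uniqueness and Items (2), (3) belong to the classical theory of divergence form equations with bounded
measurable coefficients \cite[Chapter III, \S\S2--4, 7, 8, 10]{LSU}. Item (2) is the energy estimate combined with
the interior De Giorgi--Nash estimate, applied after reflecting $u,\beta,f$ oddly and $A$ evenly across the
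endpoints. Item (3) follows from the interior H\"older estimate up to the initial time.

Item (1) follows by testing with $u^-$ and applying Gronwall's lemma. For Item (4), the difference $u_n-u$ solves
the equation with coefficients $A_n,\beta_n$ and source $((A_n-A)u_x+(A_n\beta_n-A\beta)u)_x$. This source tends to
$0$ in $L^2(0,T;H^{-1})$. Hence $u_n\to u$ in $C([0,T];L^2)$, and Item (2) gives pointwise convergence.
\end{proof}

By Proposition \ref{comp}, equation \eqref{HJ} generates a semigroup $(S_s)_{s\ge0}$ of continuous, order
preserving, positively homogeneous maps of $L^2$. It is related to \eqref{ueq} as follows.

\begin{lem}\label{duality}
Let $0\le\ve<t$, let $u$ be as in Proposition \ref{linear}, and let $F\in\she(\ve,t)$ solve \eqref{HJ}. Then
\begin{equation}\label{dual}
\int u(t-\ve)F(\ve)=\int u_0F(t)+\int_\ve^t\!\!\int f(t-s)F(s)\,dz\,ds-\int_\ve^t\!\!\int R(s)\,u(t-s)\,dz\,ds,
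\end{equation}
where $R(s,z)=A(z)\big[H(F_z(s,z))+\beta(t-s,z)F_z(s,z)\big]\ge0$. Moreover $R=0$ if
\begin{equation}\label{bang}
\beta(t-s,z)=\begin{cases}\beta_l,&F_z(s,z)>0,\\ \beta_u,&F_z(s,z)\le0.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
The map $s\mapsto\int u(t-s)F(s)$ is absolutely continuous. By the two weak formulations, its derivative is
\[
\int A(u_z+\beta u)F_z-\int fF-\int AF_zu_z+\int AH(F_z)u=\int Ru-\int fF,
\]
where $u,\beta,f$ are evaluated at time $t-s$. Integration over $[\ve,t]$ gives \eqref{dual}. The assertions on $R$
follow from the definition of $H$.
\end{proof}

We say that $\Phi\ge0$ solves \eqref{HJ} with initial datum $\delta_x$ if it is a solution in $\she(\ve,T)$ for all
$0<\ve<T$, and $\int\phi\,\Phi(s)\to\phi(x)$ as $s\to0$ for every $\phi\in C(\bar\shi)$. We write $u^\beta$ for the
solution of \eqref{ueq} when we need to display the drift.

\begin{prop}\label{kernel}
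For each $x\in\shi$ there is exactly one nonnegative solution $\Phi^x$ of \eqref{HJ} with initial datum $\delta_x$. If
$u_0\in L^2$ and $f\in L^\infty$ are nonnegative and $t>0$, then
\begin{equation}\label{var}
\max_{\beta\in\shb}u^\beta(t,x)=\int u_0\,\Phi^x(t)+\int_0^t\!\!\int f(t-s)\,\Phi^x(s)\,dz\,ds .
\end{equation}
The maximum is attained by the drift \eqref{bang} with $F=\Phi^x$.
\end{prop}

\begin{proof}
\textit{Step 1: formula \eqref{var} and uniqueness.} Let $\Phi^x$ be any such solution, and take $F=\Phi^x$ in
\eqref{dual}. As $\ve\to0$, $u(t-\ve)\to u(t)$ uniformly, so the left hand side tends to $u(t,x)$. Since $u\ge0$,
the integral of $Ru$ is nonnegative, and it vanishes for the drift \eqref{bang}. This proves \eqref{var}. With
$f=0$ and $u_0\ge0$ arbitrary, \eqref{var} determines $\Phi^x(t)$.

\textit{Step 2: existence.} Let $\chi_n$ be bounded probability densities on $\shi$ supported in $[x-1/n,x+1/n]$.
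Take $f=0$ and $u_0\ge0$. Lemma \ref{duality} with $\ve=0$ gives
$\int u_0\,S_t\chi_n=\max_\beta\int u^\beta(t)\chi_n$. By Item (2) of Proposition \ref{linear}, for fixed $t>0$,
\begin{equation}\label{cauchy}
\Big|\int u_0\,S_t\chi_n-\sup_{\beta\in\shb}u^\beta(t,x)\Big|\le Mn^{-\alpha}\|u_0\|_{L^2}.
\end{equation}
Choosing $u_0=(S_t\chi_n-S_t\chi_j)^\pm$, we get
$\|(S_t\chi_n-S_t\chi_j)^\pm\|_{L^2}\le M(n^{-\alpha}+j^{-\alpha})$. Hence $S_t\chi_n$ converges in $L^2$ to some
$\Phi(t)\ge0$. By continuity of $S_s$ we have $\Phi(t+s)=S_s\Phi(t)$, so $\Phi$ solves \eqref{HJ} for positive times.
By \eqref{cauchy}, $\int u_0\Phi(t)=\sup_\beta u^\beta(t,x)$. If $u_0\ge0$ is Lipschitz, this tends to $u_0(x)$ as
$t\to0$, by Item (3) of Proposition \ref{linear}. This covers $u_0=1$, so the convergence extends by linearity and
density to $C(\bar\shi)$.
\end{proof}

\section{A bound on the oscillation through hitting times}\label{Sec:3}

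The main result of this section is Proposition \ref{osc}. We first interpret the functions \eqref{ellC}. Let
$\psi_\gamma(\cdot,\lambda)$ solve $\psi''-\gamma\psi'+\lambda\psi=0$ with $\psi(0)=1$, $\psi'(0)=0$. With
$\omega^2=\lambda-\gamma^2/4$, where $\omega$ may be imaginary,
\begin{equation}\label{psi}
\psi_\gamma(r,\lambda)=e^{\gamma r/2}\Big(\cos\omega r-\frac\gamma2\,\frac{\sin\omega r}{\omega}\Big),\qquad
\psi_\gamma'(r,\lambda)=-\lambda e^{\gamma r/2}\,\frac{\sin\omega r}{\omega}.
\end{equation}

\begin{lem}\label{eig}
Let $\lambda>\frac14\min\{\gamma,0\}^2$ and $\ell=\ell(\gamma,\lambda)$. Let $\lambda_1<\lambda_2<\cdots$ be the
eigenvalues of $-\partial_r^2+\gamma\partial_r$ on $[0,\ell]$, with a Neumann condition at $0$ and a Dirichlet
condition at $\ell$.
\begin{enumerate}[(1)]
\item $\psi_\gamma(\cdot,\lambda)$ decreases from $1$ to $0$ on $[0,\ell]$, and $\lambda_1=\lambda$.
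\item $\prod_{n\ge2}(1-\lambda/\lambda_n)^{-1}=C(\gamma,\lambda)$. In particular $C(\gamma,\lambda)\ge1$.
\item If $\gamma\ge0$, then $\lambda\le\pi^2/(4\ell^2)$ and $C(\gamma,\lambda)\le\pi/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Up to the first zero of $\psi=\psi_\gamma(\cdot,\lambda)$, the function $p=-\psi'/\psi$ solves
$p'=p^2+\gamma p+\lambda$ with $p(0)=0$. The right hand side is positive for $p\ge0$, so $p$ increases and blows up
exactly at $\ell$. Thus $\ell$ is the first zero of $\psi$, and $\psi$ is a positive eigenfunction.

(2) The function $\xi\mapsto\psi_\gamma(\ell,\xi)$ is entire of order $1/2$ and equals $1$ at $0$. Its zeros are
the $\lambda_n$, and they are simple. By Hadamard's theorem it equals $\prod_n(1-\xi/\lambda_n)$. Hence
$\prod_{n\ge2}(1-\lambda/\lambda_n)=-\lambda\,\partial_\xi\psi_\gamma(\ell,\lambda)$. From $\psi(\ell)=0>\psi'(\ell)$
and \eqref{psi} we obtain $\sin(\omega\ell)/\omega=1/\sqrt\lambda$ and $\cos\omega\ell=\gamma/(2\sqrt\lambda)$.
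For $\omega\neq0$, differentiation of \eqref{psi} then gives
\[
\partial_\xi\psi_\gamma(\ell,\lambda)=\frac{e^{\gamma\ell/2}}{2\omega^2\sqrt\lambda}\Big(\frac\gamma2-\ell\lambda\Big),
\]
which is the claim. For $\omega=0$ we have $\gamma\ell=2$, $\lambda=\ell^{-2}$ and
$\partial_\xi\psi_\gamma(\ell,\lambda)=-e\ell^2/3$.

(3) For $\gamma\ge0$ we have $\ell\le\ell(0,\lambda)=\pi/(2\sqrt\lambda)$. For $n\ge2$ the $n$-th eigenfunction has $n$ zeros in
$]0,\ell]$, and by \eqref{psi} consecutive zeros are at distance $\pi(\lambda_n-\gamma^2/4)^{-1/2}$. So
$\lambda_n\ge(n-1)^2\pi^2/\ell^2$, and $C(\gamma,\lambda)\le\prod_{j\ge1}(1-\frac1{4j^2})^{-1}=\pi/2$.
\end{proof}

We shall use the following theorem of Kent \cite{Kent}. Let $\tilde A$ be smooth and positive on $[0,\ell]$, and
consider the diffusion with generator $\tilde A(\partial_r^2-\gamma\partial_r)$, started and reflected at $0$.
Let $\nu_1<\nu_2<\cdots$ be the eigenvalues of minus this generator, with the boundary conditions of Lemma
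\ref{eig}. Then the hitting time of $\ell$ has the law of
\begin{equation}\label{kent}
\sum_{n\ge1}\mathbf e_n/\nu_n,
\end{equation}
where the $\mathbf e_n$ are independent standard exponential variables. The Rayleigh quotient of this eigenvalue
problem is $\int_0^\ell e^{-\gamma r}\phi'^2\big/\int_0^\ell e^{-\gamma r}\tilde A^{-1}\phi^2$. By the min-max principle,
\begin{equation}\label{minmax}
\tilde A\ge A_d\quad\Longrightarrow\quad \nu_n\ge A_d\lambda_n\quad\text{for all }n\ge1.
\end{equation}

In the rest of this section and in Section \ref{Sec:4} we make a smoothness assumption, which will be removed
in Section \ref{Sec:5}.

\begin{hyp}\label{smooth}
The functions $A\in[A_d,A_u]$ and $\beta\in\shb$ are smooth, $h=0$, $g'\in C_c^\infty(\shi)$ and $0\le g'\le1$.
\end{hyp}

In this case $V\in C^{1,2}([0,T]\times\bar\shi)$ by Schauder theory \cite[Chapter IV, Theorem 5.3]{LSU}, and
$V_x\ge0$ by Proposition \ref{linear}.

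\begin{prop}\label{osc}
Under Hypothesis \ref{smooth}, $V(t,\zeta)-V(t,0)\le C_*\zeta e^{-\Lambda t}$ for all $t\ge0$.
\end{prop}

\begin{proof}
Let $m=\ell(-\beta_l,\lambda_*)$, so that $\zeta-m=\ell(\beta_u,\lambda_*)$. Let $X$ be the diffusion with generator
$A(\partial_x^2+\beta_l\partial_x)$, started and reflected at $0$, and let $\tau_l$ be its hitting time of $m$. Let
$\tau_u$ be the hitting time of $m$ for the diffusion with generator $A(\partial_x^2+\beta_u\partial_x)$, started
and reflected at $\zeta$. Define
\[
v_l(s)=v_u(s)=V(s,m)\quad(s\ge0),\qquad v_l(s)=g(0),\quad v_u(s)=g(\zeta)\quad(s<0).
\]

\textit{Step 1: inequalities with an arbitrary delay.} We claim that if $D_l\ge0$ is independent of $\tau_l$, and
$D_u\ge0$ is independent of $\tau_u$, then
\begin{equation}\label{delay}
V(t,0)\ge\E\,v_l(t-\tau_l-D_l),\qquad V(t,\zeta)\le\E\,v_u(t-\tau_u-D_u).
\end{equation}
Since $V_x\ge0$, we have $V_t\ge A(V_{xx}+\beta_lV_x)$. By It\^o's formula and the Neumann condition,
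$V(t-s,X_s)$ is a supermartingale up to $t\wedge\tau_l$. As $g\ge g(0)$, the function $w(t)=V(\max\{t,0\},0)$
satisfies $w(t)\ge\E\,v_l(t-\tau_l)$ for $t\ge0$. For $t<0$ both sides equal $g(0)$. Next, $V_x\ge0=V_x(t,0)$ gives
$V_t(t,0)=A(0)V_{xx}(t,0)\ge0$, so $w$ is nondecreasing. Therefore
\[
w(t)\ge\E\,w(t-D_l)\ge\E\,v_l(t-D_l-\tau_l).
\]
The second inequality in \eqref{delay} is symmetric.

\textit{Step 2: choice of the delays.} Let $\nu_n^l$ and $\nu_n^u$ be the rates in \eqref{kent} for $\tau_l$ and
$\tau_u$. For $\tau_l$ we have $\gamma=-\beta_l$. For $\tau_u$ we use the variable $r=\zeta-x$, and
$\gamma=\beta_u$. By \eqref{minmax} and Lemma \ref{eig}, $\nu_1^l\ge\Lambda$ and $\nu_1^u\ge\Lambda$. With
independent standard exponential variables, set
\[
Z=\sum_{n\ge2}\Big(\frac{\mathbf e_n}{\nu_n^l}+\frac{\mathbf e_n'}{\nu_n^u}\Big),\qquad
\sht=\frac{\mathbf e_1}{\Lambda}+Z .
\]
For $\nu\ge\Lambda$, the identity between Laplace transforms
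\[
\frac{\Lambda}{\Lambda+s}=\frac{\nu}{\nu+s}\Big(\frac\Lambda\nu+\Big(1-\frac\Lambda\nu\Big)\frac{\Lambda}{\Lambda+s}\Big)
\]
shows that an exponential variable of rate $\Lambda$ is, in law, the sum of one of rate $\nu$ and of an independent
nonnegative variable. Hence we can choose $D_l$ and $D_u$ so that $\tau_l+D_l$ and $\tau_u+D_u$ both have the law
of $\sht$. The values of $V$ at $m$ now cancel in \eqref{delay}:
\[
V(t,\zeta)-V(t,0)\le\E\,(v_u-v_l)(t-\sht)=(g(\zeta)-g(0))\,\P(\sht>t)\le\zeta\,\P(\sht>t).
\]

\textit{Step 3: the tail of $\sht$.} Conditioning on $Z$, then using \eqref{minmax} and Item (2) of Lemma \ref{eig},
\[
\P(\sht>t)\le e^{-\Lambda t}\,\E\,e^{\Lambda Z}
=e^{-\Lambda t}\prod_{n\ge2}\Big(1-\frac{\Lambda}{\nu_n^l}\Big)^{-1}\Big(1-\frac{\Lambda}{\nu_n^u}\Big)^{-1}
\le C_*e^{-\Lambda t}.\qedhere
\]
\end{proof}

\section{Two-point comparison functions}\label{Sec:4}

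We keep Hypothesis \ref{smooth}, fix $t_0>0$, and put $\eta=(A_ut_0)^{-1/2}$. For functions of $(t,x,y)$ with
$0\le x\le y\le\zeta$, define
\[
\shp W=W_t-A(x)\big(W_{xx}+\beta(t,x)W_x\big)-A(y)\big(W_{yy}+\beta(t,y)W_y\big).
\]
This operator annihilates $V(t,y)-V(t,x)$. We call \emph{weight} a smooth function $q$ on $[0,t_0]\times\bar\shi$
such that
\begin{equation}\label{weight}
q_z\ge0,\qquad q(0,z)\ge1,\qquad q(t,z)\ge1-e^{-\kappa z},\qquad q_t\ge(Aq_z)_z+(\kappa+\eta)Aq_z .
\end{equation}
The constant $1$ is a weight. The next one is responsible for the decay at the boundary.

\begin{lem}\label{qlem}
There is a weight with $q(t_0,z)\le\dfrac65\dfrac{A_u}{A_d}(\kappa+2\eta)\,z$ for all $z\in\bar\shi$.
\end{lem}

\begin{proof}
Let $\rho=\kappa+2\eta$, and set
\[
v(z)=\exp\Big(-\rho A_u\int_0^z\frac{dy}{A(y)}\Big),\qquad q(t,z)=\frac65\Big(1-e^{2(t/t_0-1)}v(z)\Big).
\]
Then $q_z\ge0$, $q(0,z)\ge\frac65(1-e^{-2})>1$, and $q\ge1-v\ge1-e^{-\kappa z}$. Since $Av'=-\rho A_uv$,
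\[
(Av')'+(\kappa+\eta)Av'=\rho A_u\Big(\rho\frac{A_u}{A}-\kappa-\eta\Big)v\ge2A_u\eta^2v=\frac{2v}{t_0}.
\]
This is the last inequality in \eqref{weight}. Finally $1-v(z)\le\rho zA_u/A_d$.
\end{proof}

Given a weight $q$ and $0\le k\le\kappa+\eta$, define
\[
U^k(t,x,y)=\int_x^ye^{-k(y-z)}q(t,z)\,dz,\qquad N^k=A(x)|U^k_x|+A(y)|U^k_y| .
\]
Below we write $r=y-x$ and omit the variable $t$ from $q$.

\begin{lem}\label{Ulem}
For $0\le k\le\kappa+\eta$:
\begin{enumerate}[(1)]
\item $U_x^k\le0\le U^k_y$ and $kU^k\le(e^{kr}-1)U_y^k$;
\item $\shp U^k\ge(k-\bb)N^k$;
\item $N^0\le N^k+2A_ukU^k$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $U=U^k$. We have $U_x=-e^{-kr}q(x)$ and $U_y=q(y)-kU$. Since $q$ is nonnegative and nondecreasing in $z$,
\begin{equation}\label{Ubounds}
(1-e^{-kr})q(x)\le kU\le(1-e^{-kr})q(y).
\end{equation}
The upper bound gives $U_y\ge e^{-kr}q(y)$, and then Item (1). The lower bound gives $q(x)\le|U_x|+kU$. As
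$q(y)=U_y+kU$ and $N^0=A(x)q(x)+A(y)q(y)$, Item (3) follows.

By \eqref{weight}, $q_t\ge e^{-kz}(Ae^{kz}q_z)_z$, so that $U_t\ge A(y)q_z(y)-e^{-kr}A(x)q_z(x)$. Moreover
$U_{xx}=kU_x-e^{-kr}q_z(x)$ and $U_{yy}=q_z(y)-kU_y$. The terms containing $q_z$ cancel in $\shp U$, and we are left with
\[
\shp U\ge A(x)\big(k+\beta(t,x)\big)|U_x|+A(y)\big(k-\beta(t,y)\big)U_y .
\]
This proves Item (2).
\end{proof}

\begin{prop}\label{twopoint}
Under Hypothesis \ref{smooth}, $V_x(t_0,x)\le\shq(t_0)\,q(t_0,x)$ for every weight $q$ and every $x\in\shi$.
\end{prop}

\begin{proof}
We apply Proposition \ref{comp2} to two functions $W$, one for each term in \eqref{Q}. Both vanish for $x=y$, and
both satisfy $W_x\le0\le W_y$ by Lemma \ref{Ulem}. Once $V(t_0,y)-V(t_0,x)\le W(t_0,x,y)$ is known, letting
$y\downarrow x$ gives $V_x(t_0,x)\le W_y(t_0,x,x)$.

\textit{Step 1: the polynomial bound.} Let $k=\bb+\eta/\sqrt2$, $\theta(t)=\bb\sqrt{2A_ut_0}+2A_u\bb kt$, and
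\[
W=U^0+\theta(t)U^k .
\]
Note that $(k-\bb)\theta\ge\bb$ and $\theta'=2A_u\bb k$. By Items (2) and (3) of Lemma \ref{Ulem},
\[
\shp W\ge-\bb N^0+\theta'U^k+\theta(k-\bb)N^k\ge\bb\big(-N^0+2A_ukU^k+N^k\big)\ge0 .
\]
Also $W(0,x,y)\ge r\ge g(y)-g(x)$. Proposition \ref{comp2} with $r_0=\zeta$ yields
\[
V_x(t_0,x)\le(1+\theta(t_0))\,q(t_0,x)=\big(1+\bb\sqrt{2A_ut_0}\big)^2q(t_0,x).
\]

\textit{Step 2: the exponential bound.} For $|\gamma|\le\bb$ and $p\ge0$ we have
$p^2+\gamma p+\lambda_*\le(p+\kappa/2)^2$. So each term in \eqref{lambdastar} is at least $2/\kappa$, and
$\kappa\zeta\ge4$. Thus $r_0=(\ln10)/\kappa<\zeta$. On the set $r\le r_0$ consider
\[
W=\frac32\,C_*\kappa\zeta\,e^{-\Lambda t}\,U^\kappa .
\]
There $U^\kappa_y\ge\kappa U^\kappa/9$, by Item (1) of Lemma \ref{Ulem}. By Item (2),
\[
\shp U^\kappa\ge\tfrac19A_d\,\kappa(\kappa-\bb)\,U^\kappa\ge A_d\lambda_*U^\kappa=\Lambda U^\kappa,
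\]
that is, $\shp W\ge0$.

At $t=0$ we have $W\ge\frac32\zeta(1-e^{-\kappa r})$. This function of $r$ is concave, vanishes at $0$ and exceeds
$\zeta$ at $r_0$. Hence $W\ge r\ge g(y)-g(x)$ for $r\le r_0$.

For $r=r_0$ we use $q(z)\ge1-e^{-\kappa(z-x)}$, which gives
\[
\kappa U^\kappa\ge1-(1+\kappa r_0)e^{-\kappa r_0}=1-\frac{1+\ln10}{10}>\frac23 .
\]
So $W\ge C_*\zeta e^{-\Lambda t}\ge V(t,y)-V(t,x)$ there, by Proposition \ref{osc} and $V_x\ge0$. Proposition
\ref{comp2} now yields $V_x(t_0,x)\le\frac32C_*\kappa\zeta e^{-\Lambda t_0}q(t_0,x)$.
\end{proof}

\section{The pointwise bound on $|V_x|$ and its optimality}\label{Sec:5}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Item (1).} Let $\bar u$ solve \eqref{ueq} with the given drift, $u_0=c_g$ and $f=c_h$. Item (1) of
Proposition \ref{linear}, applied to $\bar u\pm V_x$, gives $|V_x|\le\bar u$. Now \eqref{mainbound} follows from
\eqref{var}.

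\textit{Item (2).} For $g(z)=c_gz$ and $h(s,z)=c_hz$ we have $V_x=\bar u$. By Proposition \ref{kernel}, equality holds
when $\beta$ is given by \eqref{bang} with $F=\Phi^x$. Mollify this drift to obtain smooth $\beta_n\in\shb$ converging
to it a.e. Choose $g_n'\in C_c^\infty(\shi)$ with $0\le g_n'\le c_g$ and $g_n'\to c_g$ in $L^2$. The last assertion
of Item (2) then follows from Item (4) of Proposition \ref{linear}.

\textit{Item (3).} First assume Hypothesis \ref{smooth}. Apply Proposition \ref{twopoint} with $t_0=t$, once with
$q=1$ and once with the weight of Lemma \ref{qlem}. This bounds $V_x(t,x)$ by \eqref{Kbar} with $x$ in place of
$d(x)$. The function $-V(t,\zeta-x)$ solves a problem of the same type, with $(\beta_l,\beta_u)$ replaced by
$(-\beta_u,-\beta_l)$. This leaves $\bb$, $\lambda_*$ and $C_*$ unchanged. So the bound also holds with $\zeta-x$
in place of $d(x)$, and $V_x(t,x)\le\bar K(t,x)$.

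Now let $A$ be measurable and $\beta\in\shb$. Approximate them a.e.\ by smooth functions with the same bounds, and
approximate $u_0=1$ in $L^2$ by functions $g'$ as in Hypothesis \ref{smooth}. By Item (4) of Proposition
\ref{linear}, the solution of \eqref{ueq} with $u_0=1$ and $f=0$ satisfies $u^\beta(t,x)\le\bar K(t,x)$. By
\eqref{var}, the maximum of the left hand side over $\beta$ is $K(t,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
After a linear change of time, $A=1$ and $\Lambda=\lambda_*$. We write $\psi_\gamma=\psi_\gamma(\cdot,\lambda_*)$.

\textit{Item (1).} With $m=\ell(-\beta_l,\lambda_*)$, define
\[
\Psi(x)=-\frac{\psi_{-\beta_l}(x)}{|\psi_{-\beta_l}'(m)|}\quad(x\le m),\qquad
\Psi(x)=\frac{\psi_{\beta_u}(\zeta-x)}{|\psi_{\beta_u}'(\zeta-m)|}\quad(x\ge m).
\]
The two pieces have value $0$ and slope $1$ at $m$. Thus $e^{-\lambda_*t}\Psi(x)$ solves \eqref{pde} with $h=0$,
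$\beta=\beta_l$ on $[0,m]$ and $\beta=\beta_u$ on $]m,\zeta]$. By \eqref{mainbound},
$K(t,x)\ge e^{-\lambda_*t}\Psi'(x)/\|\Psi'\|_\infty$. For $0\le r\le\ell=\ell(\gamma,\lambda_*)$ we have
\[
-\psi_\gamma'(r)=\lambda_*\int_0^re^{\gamma(r-z)}\psi_\gamma(z)\,dz .
\]
The exponential lies between $1$ and $e^{\gamma\ell}$, and $\psi_\gamma$ is nonnegative and decreasing. Hence
$e^{-|\gamma|\ell}r/\ell\le\psi_\gamma'(r)/\psi_\gamma'(\ell)\le e^{|\gamma|\ell}$. It follows that
$e^{-\bb\zeta}d(x)/\zeta\le\Psi'(x)\le e^{\bb\zeta}$, which proves Item (1).

\textit{Item (2).} Only the lower bound remains to be proved. The symbols $\lesssim$, $\gtrsim$ and $c$ refer to universal positive
constants. Now $m=\zeta/2$, so Lemma \ref{eig} gives $C_*\le\pi^2/4$ and $\kappa\le\bb+3\pi/\zeta$. Therefore
\begin{equation}\label{Ksym}
\bar K(t,x)\lesssim\min\big\{1+\bb^2t,\ (1+\bb\zeta)e^{-\lambda_*t}\big\}\,
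\min\big\{1,\ (\bb+\zeta^{-1}+t^{-1/2})\,d(x)\big\}.
\end{equation}

\textit{Step 1: two consequences of the heat equation.} Let $\Gamma(t,y,z)$ be the Dirichlet heat kernel of $\shi$.
Since $0\in\shb$, \eqref{var} gives $\Phi^x(t,\cdot)\ge\Gamma(t,x,\cdot)$. For $t\le\zeta^2$, choose a subinterval of
length $\sqrt t$ containing $x$ at distance $\min\{d(x),\sqrt t/2\}$ from its boundary. Comparison with the first
Dirichlet eigenfunction of this subinterval gives
\begin{equation}\label{heat1}
K(t,x)\gtrsim\min\{1,d(x)/\sqrt t\},\qquad t\le\zeta^2 .
\end{equation}
On an interval of length $19$, the Dirichlet heat kernel at time $1$ is at least a constant times the product of
the distances of its two arguments to the boundary. By domain monotonicity, if $\zeta\ge19$,
\begin{equation}\label{heat2}
\Gamma(1,y,z)\gtrsim\min\{1,d(y)\}\min\{1,d(z)\},\qquad|y-z|\le17 .
\end{equation}

If $\bb\zeta\le40$, the claim follows from \eqref{Ksym}, using \eqref{heat1} for $t\le\zeta^2$ and Item (1) for
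$t\ge\zeta^2$. So let $\bb\zeta>40$. Both $K$ and $\bar K$ are invariant under parabolic scaling and under
$x\mapsto\zeta-x$. We may thus assume $\bb=1$, $\zeta>40$ and $x\le\zeta/2$, and \eqref{HJ} reads
$\Phi_s=\Phi_{zz}+|\Phi_z|$. For $t\le1$ the claim follows from \eqref{heat1}. Setting $\delta=\min\{1,x\}$, it
remains to show that
\begin{equation}\label{goal}
K(t,x)\gtrsim\delta\min\{t,\ \zeta e^{-\lambda_*t}\},\qquad t\ge1 .
\end{equation}

\textit{Step 2: a spreading subsolution.} By \eqref{heat2}, $\Phi^x(1,\cdot)\ge c\delta$ on $[x+1,x+17]$. Let
\[
z_-(s)=\max\{0,\,x+1-s/2\},\qquad z_+(s)=\min\{\zeta,\,x+17+s/2\},\qquad L=z_+-z_- ,
\]
and let $s_1$ be the first time at which $L=\zeta$. Then $L(s)\ge16+s/2$ on $[0,s_1]$. For $0\le s\le s_1+1$ define
\[
G(s,z)=\vartheta(s)-E_--E_+,\qquad E_-=e^{-(z-z_-(s))/2},\qquad E_+=e^{-(z_+(s)-z)/2},
\]
where $\vartheta(s)=1-\int_0^se^{-L(s')/4}\,ds'\ge1-9e^{-4}>3/4$. Since $|z_\pm'|\le1/2$, we have a.e.
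\[
G_s-G_{zz}-|G_z|\le\vartheta'+\frac{E_-+E_+}{2}-\frac{|E_--E_+|}{2}\le\vartheta'+\sqrt{E_-E_+}=0 .
\]
Moreover $G\le1$, and $G\le0$ outside $]z_-,z_+[$, in particular on $\partial\shi$. Proposition \ref{comp} gives
$\Phi^x(1+s,\cdot)\ge c\delta\,G(s,\cdot)$. On $[z_-+5,z_+-5]$ we have $G\ge\frac34-2e^{-5/2}>\frac12$, and this
interval has length at least $5+s/2$. Hence $K(t,x)\gtrsim\delta t$ for $1\le t\le s_1+2$.

\textit{Step 3: large times.} By Step 2, $\Phi^x(s_1+1,\cdot)\gtrsim\delta$ on $[5,\zeta-5]$. Solutions of the heat
equation are subsolutions of \eqref{HJ}, so \eqref{heat2} gives $\Phi^x(s_1+2,z)\gtrsim\delta\min\{1,d(z)\}$. Let
\[
\varphi(z)=\int_0^{d(z)}e^{-y}\psi_1(y)\,dy\le\min\{1,d(z)\}.
\]
As $\psi_1(\zeta/2)=0$, the function $\varphi$ is $C^1$. The identity $(e^{-y}\psi_1')'=-\lambda_*e^{-y}\psi_1$ shows
that $\varphi''+|\varphi'|=-\lambda_*\varphi$. By Proposition \ref{comp},
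$\Phi^x(t,\cdot)\gtrsim\delta e^{-\lambda_*t}\varphi$ for $t\ge s_1+2$. Finally,
$\psi_1''=\psi_1'-\lambda_*\psi_1\le0$ on $[0,\zeta/2]$, so $\psi_1\ge1/2$ on $[0,1]$ and $\varphi\ge1/4$ on
$[1,\zeta-1]$. Hence $K(t,x)\gtrsim\delta\zeta e^{-\lambda_*t}$ for $t\ge s_1+2$, and \eqref{goal} is proved.
\end{proof}

We close with the bound for large times, which replaces the conditional statement \cite[Corollary 5.9]{Cic}.

\begin{cor}\label{uniform}
Under Hypothesis \ref{hyp}, for all $t>0$ and $x\in\bar\shi$,
\[
|V_x(t,x)|\le c_g\,\bar K(t,x)+c_h\,\frac{3C_*\kappa\zeta}{2\Lambda}\,
\min\Big\{1,\ 3\,\frac{A_u}{A_d}\,\kappa\,d(x)\Big\}.
\]
In particular, the second term bounds $\limsup_{t\to\infty}|V_x(t,x)|$.
\end{cor}

\begin{proof}
On $\partial\shi$ we have $V_x=0$. For $x\in\shi$, use Theorem \ref{main} with
$\shq(s)\le\frac32C_*\kappa\zeta e^{-\Lambda s}$. Since $\Lambda/A_u\le\lambda_*\le\kappa^2/9$,
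\[
\frac65\int_0^\infty e^{-\Lambda s}\Big(\kappa+\frac{2}{\sqrt{A_us}}\Big)ds
=\frac{6}{5\Lambda}\Big(\kappa+2\sqrt{\frac{\pi\Lambda}{A_u}}\Big)\le\frac{3\kappa}{\Lambda}.\qedhere
\]
\end{proof}

\section{Appendix}

Both comparison principles below are of a standard type. We include proofs of the versions that we use.

\begin{prop}\label{comp}
For $F_0\in L^2$ and $T>0$, equation \eqref{HJ} has a unique solution $F(s)=S_sF_0$ in $\she(0,T)$ with $F(0)=F_0$.
Let $G$ satisfy $G_s\le(AG_z)_z+AH(G_z)$ weakly. Suppose that either $G\in\she(0,T)$, or $G$ is Lipschitz on
$[0,T]\times\bar\shi$ and nonpositive on $\partial\shi$. Then
\begin{equation}\label{L2comp}
\|(G-F)^+(s)\|_{L^2}\le e^{A_u\bb^2s/4}\,\|(G-F)^+(0)\|_{L^2}.
\end{equation}
\end{prop}

\begin{proof}
The function $H$ is $\bb$-Lipschitz. Testing with $D=(G-F)^+\in L^2(0,T;H^1_0)$, we obtain
\[
\frac12\frac{d}{ds}\int D^2\le\int A\big(\bb\,|D_z|\,D-D_z^2\big)\le\frac{A_u\bb^2}{4}\int D^2 .
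\]
This gives \eqref{L2comp} and uniqueness. For existence, associate with $P\in L^2(0,T;H^1_0)$ the solution of the
linear problem $F_s-(AF_z)_z=AH(P_z)$, $F(0)=F_0$. By the energy estimate, this map is Lipschitz on
$L^2(0,T;H^1_0)$ with constant at most $A_u\bb\sqrt{T/A_d}$. It is a contraction for a small $T$ independent of
$F_0$, and iteration in time completes the proof.
\end{proof}

\begin{prop}\label{comp2}
Under Hypothesis \ref{smooth}, let $0<r_0\le\zeta$ and $\Delta=\{0\le x\le y\le\zeta,\ y-x\le r_0\}$. Let $W$ be
smooth on $[0,t_0]\times\Delta$, with $\shp W\ge0$, $W_x\le0$ for $x=0$, and $W_y\ge0$ for $y=\zeta$. Suppose that
\[
V(t,y)-V(t,x)\le W(t,x,y)
\]
for $t=0$, for $x=y$ and, if $r_0<\zeta$, for $y-x=r_0$. Then this inequality holds on $[0,t_0]\times\Delta$.
\end{prop}

\begin{proof}
For $\ve>0$ let $Y=V(t,y)-V(t,x)-W-\ve\big((2A_u\bb+1)t+y-x\big)$. Then $\shp Y\le-\ve$. Suppose that $Y$ has a
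positive maximum. It is not attained on the sets where the inequality is assumed. By the Neumann condition,
$Y_x\ge\ve$ for $x=0$ and $Y_y\le-\ve$ for $y=\zeta$, so it is not attained on these sides either. It is therefore
attained with $t>0$ and $(x,y)$ in the interior of $\Delta$. At such a point $\shp Y\ge0$, a contradiction. Hence
$Y\le0$, and we let $\ve\to0$.
\end{proof}

\end{document}
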